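\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\st}{{\ast}}
\newcommand{\br}{\,{|}\,}

\begin{document}

\sloppy

\title{On a Counting Proof of the Capacity Bound for the Uncoordinated Vector Adder Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We consider the noiseless vector adder channel with $Q$ frequencies and $S$ users. Frolov, Rybin and Zyablov proved that if the users transmit independently with a common input distribution and treat one another as noise, then the sum capacity is at most $(Q-1)\log_2 e$ for every $S$. We prove this by writing the output as a word of stars and bars and erasing a random star. No output probability, posterior distribution or moment is computed. We also give short proofs of their two lower bounds, for coordinated and for uncoordinated transmission, in the regime $Q\to\infty$, $S/Q\to\gamma\in(0,\infty)$.
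\end{abstract}

\section{Introduction}

Chang and Wolf \cite{CW} proposed two noiseless multiple-access channels in which each of $S$ users selects one of $Q$ frequencies. The A-channel reports which frequencies are occupied; see \cite{BP} for its coordinated and \cite{WZ} for its uncoordinated capacity. The B-channel, or vector adder channel, reports how many users occupy each frequency.

This paper deals with the B-channel. Its inputs $X_1,\ldots,X_S$ are independent and take values among the unit vectors $\mathbf e_1,\ldots,\mathbf e_Q$ of $\mathbb R^Q$. Its output is
\[
Y=(Y_1,\ldots,Y_Q)=X_1+\cdots+X_S .
\]
It helps to let the number of users vary. For independent identically distributed (i.i.d.) inputs put $Y^{(n)}=X_1+\cdots+X_n$ and $H_n=H(Y^{(n)})$, with $H_0=0$. Entropies are in bits. Given $X_1$, the vector $Y^{(n)}$ is a translate of a sum of $n-1$ i.i.d.\ inputs, so
\begin{equation}\label{increment}
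I(X_1;Y^{(n)})=H_n-H_{n-1},\qquad n\ge1 .
\end{equation}

Frolov, Rybin and Zyablov \cite{FRZ} (see also \cite{FZ}) studied the capacity per frequency at the load $\gamma=S/Q$. Their central result, \cite[Theorem~2]{FRZ}, says that for uncoordinated users with a common input distribution the sum capacity never exceeds $(Q-1)\log_2e$. They also gave asymptotic lower bounds for both types of transmission. Bakin and Evseev \cite{BE} later showed that the uncoordinated lower bound is asymptotically exact.

The proof of the upper bound in \cite{FRZ} computes a ratio of multinomial probabilities, reduces the mutual information to binomial sums by a lemma, linearizes the logarithm and evaluates the sums. The shortest earlier route known to us comes from statistics. One finds the posterior distribution of $X_1$ and recognizes $I(X_1;Y)$ as the expected divergence of the empirical distribution $Y/S$ from the input distribution. Paninski \cite{P} bounded this expectation by $\log_2(1+(Q-1)/S)$, by comparing the divergence with the $\chi^2$ statistic, whose mean follows from the binomial variances. The same expression bounds the risk of Laplace's add-one estimator, by a leave-one-out argument of Catoni and of Mourtada and Ga\"iffas (see \cite[eq.~(5)]{M}).

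Our contribution is a proof of the upper bound, in Paninski's sharper form, in which a single reversible erasure replaces these calculations (Theorem~\ref{th_upper}). It uses only (\ref{increment}) and the basic properties of entropy, and the input probabilities never appear in it. It can be read independently of the rest of the paper. We also reprove the other two theorems of \cite{FRZ}, under their original numbers, without either of the auxiliary lemmas of that paper. We claim novelty for none of the bounds themselves.

\section{Coordinated transmission}

The output is a function of the inputs, so the coordinated sum capacity is
\[
C_{\text{c}}(Q,S)=\max H(Y),
\]
with the maximum over independent inputs. For $0<\gamma<\infty$ the relative capacity $c_{\text{c}}(\gamma)$ is the limit of $C_{\text{c}}(Q,S)/Q$ as $Q\to\infty$ with $S=\lceil\gamma Q\rceil$. Throughout the paper, lower bounds are proved for the lower limit and upper bounds for the upper limit, so the existence of such limits is never used.

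Let $N_\lambda$ denote a Poisson variable with mean $\lambda>0$. Its entropy is the continuous function
\[
h(\lambda)=\sum_{i=0}^{\infty}\frac{\lambda^i}{i!}e^{-\lambda}\log_2(i!)-\lambda\log_2\frac{\lambda}{e}.
\]
The next proof combines two classical devices: a Poisson number of trials, and the concavity of the entropy of a random walk in the number of steps \cite{KV}.

\begin{theorem}\label{th_coord}
For all $Q,S\ge1$,
\[
C_{\text{c}}(Q,S)\ge Q\,h(S/Q)-\log_2\bigl(e(S+1)\bigr).
\]
Hence $c_{\text{c}}(\gamma)\ge h(\gamma)$ for $0<\gamma<\infty$.
\end{theorem}

\begin{proof}
Take uniform inputs. Since $X_1\to Y^{(n)}\to Y^{(n+1)}$ is a Markov chain, the increments (\ref{increment}) are nonincreasing. Therefore
\[
H_n\le H_S+(n-S)(H_S-H_{S-1}),\qquad n\ge0 .
\]
Let $N$ be Poisson with mean $S$ and independent of the inputs. Averaging the last inequality gives $\E H_N\le H_S$. By the splitting property of the Poisson law, the $Q$ coordinates of $Y^{(N)}$ are independent Poisson variables with mean $S/Q$. Their sum is $N$, so
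\[
Q\,h(S/Q)=H(N)+H(Y^{(N)}\mid N)\le h(S)+H_S .
\]
Among laws on $\{0,1,\ldots\}$ with mean $S$ the geometric one has the largest entropy. Thus
\[
h(S)\le\log_2(S+1)+S\log_2(1+1/S)\le\log_2\bigl(e(S+1)\bigr),
\]
which proves the first claim. For the second, divide by $Q$ and let $Q\to\infty$.
\end{proof}

\begin{remark}
The bound $h(\gamma)$ increases strictly with the load. Indeed, for $\delta>0$ and independent $N_\gamma$, $N_\delta$ we have $h(\gamma+\delta)-h(\gamma)=I(N_\delta;N_\gamma+N_\delta)>0$.
\end{remark}

\section{Uncoordinated transmission}

Now each user is decoded separately, with the others acting as noise. As in \cite{FRZ}, the inputs are i.i.d.\ with $P(X_i=\mathbf e_j)=p_j$, and the sum capacity is
\[
C_{\text{uc}}(Q,S)=S\max_{p_1,\ldots,p_Q}I(X_1;Y).
\]
The relative capacity $c_{\text{uc}}(\gamma)$ is defined from $C_{\text{uc}}$ in the same way as $c_{\text{c}}(\gamma)$ is from $C_{\text{c}}$.

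\subsection{Upper bound}

We identify the output with its stars-and-bars word: $Y_1$ stars, a bar, $Y_2$ stars, a bar, and so on, ending with $Y_Q$ stars. For example,
\[
(2,0,1,2)\quad\longleftrightarrow\quad \st\,\st\br\br\st\br\st\,\st\ .
\]
The word has $S+Q-1$ letters. Each user owns exactly one star, in the block of the frequency it selected. Within a block the stars are assigned in the order of the users' indices.

\begin{theorem}\label{th_upper}
For all $Q,S\ge1$,
\[
C_{\text{uc}}(Q,S)\le S\log_2\left(1+\frac{Q-1}{S}\right)\le(Q-1)\log_2e .
\]
\end{theorem}

\begin{proof}
Fix any input distribution. Draw $R$ uniformly from $\{1,\ldots,S\}$, independently of the inputs, and erase the $R$-th star of $Y$. Let $Z$ be the shortened word, and let $K\in\{1,\ldots,S+Q-1\}$ be the position of the erased letter in $Y$.

Whatever the inputs are, the owner of the erased star is uniform among the users, so it is independent of the inputs. The word $Z$ is the output produced by the other $S-1$ users. Hence $H(Z)=H_{S-1}$.

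Inserting a star into $Z$ at position $K$ recovers both $Y$ and $R$. Therefore
\begin{align*}
H_S+\log_2S=H(Y,R)&\le H(Z,K)\\
&\le H_{S-1}+\log_2(S+Q-1).
\end{align*}
By (\ref{increment}), this says that $I(X_1;Y)\le\log_2(1+(Q-1)/S)$. Multiply by $S$ and use $\ln(1+x)\le x$.
\end{proof}

Dividing by $Q$ gives
\[
c_{\text{uc}}(\gamma)\le\gamma\log_2(1+1/\gamma),\qquad 0<\gamma<\infty .
\]
The right side is smaller than both $\log_2e$ and $(\gamma+1)\log_2(\gamma+1)-\gamma\log_2\gamma$. So it implies the asymptotic upper bound of \cite{FRZ}, which is the minimum of these two quantities.

\begin{remark}
The map $(Y,R)\mapsto(Z,K)$ is the textbook bijection behind the identity
\[
S\binom{S+Q-1}{S}=(S+Q-1)\binom{S+Q-2}{S-1}.
\]
The two binomial coefficients count the possible outputs for $S$ and for $S-1$ users. The proof thus shows that one more user raises the output entropy by no more than it raises the logarithm of the number of outputs. Removing a random element of a multiset and later recovering the randomness spent on it is also the idea of bits-back compression of multisets \cite{STKMU}.
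\end{remark}

\subsection{Lower bound}

Put $f(x)=x\log_2x$, with $f(0)=0$, and
\begin{align*}
\varphi(\lambda)&=\E f(N_\lambda)-f(\lambda)\\
&=\lambda\sum_{i=0}^{\infty}\frac{\lambda^i}{i!}e^{-\lambda}\log_2\frac{i+1}{\lambda}.
\end{align*}
This is the function called $c_{\text{uc}}^{\text{unif}}$ in \cite{FRZ}. We use the input distributions of that paper, in which one frequency absorbs the surplus users. There the contribution of this frequency is evaluated by a lemma based on Chernoff bounds and a Taylor expansion. For the theorem it is enough to know that the contribution is nonnegative.

\begin{theorem}\label{th_lower}
If $0<\lambda\le\gamma<\infty$, then $c_{\text{uc}}(\gamma)\ge\varphi(\lambda)$.
\end{theorem}

\begin{proof}
By symmetry among the users, $P(X_1=\mathbf e_j\mid Y)=Y_j/S$. Since $\E Y_j=Sp_j$, expanding $H(X_1)-H(X_1\mid Y)$ gives
\[
S\,I(X_1;Y)=\sum_{j=1}^{Q}\bigl[\E f(Y_j)-f(\E Y_j)\bigr].
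\]
Every term is nonnegative because $f$ is convex. Take $p_1=\cdots=p_{Q-1}=\lambda/(\gamma Q)$, give the remaining mass to $p_Q$, and drop the last term. For $Q\ge2$ we get
\[
C_{\text{uc}}(Q,S)\ge(Q-1)\bigl[\E f(Y_1)-f(Sp_1)\bigr].
\]
As $Q\to\infty$ we have $Sp_1\to\lambda$, so the binomial probabilities $P(Y_1=i)$ tend to $P(N_\lambda=i)$. Since $f(i)\ge0$ for integers $i\ge0$, Fatou's lemma gives $\liminf\E f(Y_1)\ge\E f(N_\lambda)$. Division by $Q$ finishes the proof.
\end{proof}

Theorem~3 of \cite{FRZ} is the case $\lambda=\min\{\gamma,\gamma^*\}$, where $\gamma^*$ is the maximizer of $\varphi$:
\[
c_{\text{uc}}(\gamma)\ge
\begin{cases}
\varphi(\gamma), & \gamma<\gamma^*,\\
\varphi(\gamma^*), & \gamma\ge\gamma^*.
\end{cases}
\]
The numerical values reported there are $\gamma^*\approx1.3382$ and $\varphi(\gamma^*)\approx0.8371$. The matching converse of \cite{BE} is neither used nor reproved here.

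\section{Conclusion}

For independent users with a common input distribution, the bound $(Q-1)\log_2e$ on the uncoordinated sum capacity comes from two ways of naming an erased star: as one of $S$ stars, or as one of $S+Q-1$ letters. The two lower bounds of \cite{FRZ} follow from the concavity of the output entropy in the number of users and from the convexity of $x\log_2x$, each combined with a standard property of the Poisson law.

\end{document}
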